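\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On Framing an Honest Sensor in Shapley Value Anomaly Localization: Sharp Redundancy Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shapley value has been proposed for locating attacked sensors. We ask how many sensors must be attacked before it ranks an honest sensor above an attacked one. We prove a sharp inequality showing that a single attacked sensor can never shift more blame to an honest sensor than it receives itself. Two attacked sensors in a Gaussian network of size $N$ can give every honest sensor nearly $N+1$ times their own score. We then determine how much redundancy prevents such framing. Suppose the correct readings form a code with minimum distance $\delta N$ and natural faults are rare, so that any attack on fewer than $\delta N/2$ sensors can be located. In the worst large network, two attacked sensors still defeat the Shapley value if $\delta<2-\sqrt3$, and they cannot if $\delta>2-\sqrt3$. We find the exact threshold for every fixed number of attacked sensors. The number needed is bounded for $\delta<1/2$, of order $\sqrt N$ at $\delta=1/2$, and linear in $N$ for $\delta>1/2$. For $\delta\ge2\sqrt2-2$ the Shapley value tolerates asymptotically as many attacks as any method can.
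\end{abstract}

\section{Introduction}
A system that detects an attack on its sensor data must next decide which sensors to distrust. The Shapley value was suggested for this task in \cite{esfd,ameli}, and Blum, Fang and Freytag \cite{bff} gave a statistical model in which the suggestion can be analyzed. We work in their model.

Let $x_1,\ldots,x_N$ be the unattacked readings and let $y_1,\ldots,y_N$ be the readings received. The Shapley value of sensor $i$ is
\begin{equation}\label{shap}
\phi_i=\sum_{S\subseteq\cN\setminus\{i\}}w_{|S|}\bigl(v(S\cup\{i\})-v(S)\bigr),
\end{equation}
where:
\begin{itemize}
\item $\cN=\{1,\ldots,N\}$ is the set of sensors,
\item $w_s=s!\,(N-1-s)!/N!$ is the weight of a set of size $s$,
\item $v(S)=-\ln f_S(y_S)$ is the anomaly score of $S$, with $v(\emptyset)=0$,
\item $f_S$ is the probability mass function (pmf) or density of the unattacked readings in $S$.
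\end{itemize}
An adversary controls a set $A$ of $k$ sensors, $1\le k<N$, and may know all of $x$. The other $h=N-k$ sensors form the honest set $H$, on which $y_l=x_l$.

It is proved in \cite{bff} that, for independent sensors, thresholding $\phi_i$ is equivalent to thresholding $v(\{i\})$. That paper also reports an experiment with two correlated Gaussian sensors, in which a growing attack on one drives the false alarm probability of the other toward one. In that experiment the attacked sensor still has the larger Shapley value, so an operator who inspects the most suspicious sensor first is not misled. This suggests our question. \emph{How many sensors must be attacked to frame an honest one}, that is, to make its Shapley value overtake that of an attacked sensor? Once this happens, no cutoff applied to the scores identifies $A$.

With no assumption on the network, the answer is two. Theorem~\ref{th:gen} shows that the blame moved to an honest sensor is at most $(\binom Nk-1)/(N-k)$ times the total blame of the attacked sensors. The factor equals one for $k=1$, and it is sharp for every $k$, even for Gaussian data under a constant additive attack.

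Our main results concern networks built to withstand attacks. Suppose that the correct readings for any two states differ in at least $D\approx\delta N$ sensors, and that natural faults are rare. Then the single term $v(\cN)-v(\cN\setminus\{i\})$ of (\ref{shap}) locates every attack on fewer than $D/2$ sensors. The full sum, with its $2^{N-1}$ terms, can do far worse. Let $K(N,D)$ be the least number of attacked sensors that defeats the Shapley ranking in some such network, and let $\delta_k$ be the root in $[0,1/2)$ of
\begin{equation}\label{psi}
\psi_k(\delta)=1-2\delta-\frac{1-\delta^k}{k}.
\end{equation}
Thus $\delta_1=0$, $\delta_2=2-\sqrt3$ and $\delta_k\uparrow1/2$. For large $N$, Theorem~\ref{th:K} gives
\[
K(N,D)=\begin{cases}
k,&\delta_{k-1}<\delta<\delta_k,\\
\Theta(\sqrt N),&D=N/2,\\
\Theta(N),&\delta>1/2,\\
(1+o(1))D/2,&\delta\ge2\sqrt2-2.
\end{cases}
\]
For example, a network that can correct attacks on $13\%$ of its sensors can be misread by the Shapley value when only two are attacked. Theorem~\ref{th:lin} shows that this happens in simple linear networks with a fixed fault probability. There the Shapley test of \cite{bff}, with its threshold optimized, is hardly better than a guess.

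\section{Literature Review}
\subsection{Shapley Value in Sensor Anomaly Localization}
The closest work is \cite{bff} and its sequel \cite{fb}. The theorems of \cite{bff} cover independent sensors and additive scores, and proofs for dependent sensors are left open there. In \cite{fb} the score is replaced by a log-likelihood ratio for a known attack. For two dependent sensors, one of them attacked, the Shapley test is shown to differ from the test using $v(\{i\})$, and the two are compared. A different game, built on the Mahalanobis distance, is used to explain outliers in \cite{mf}.

\subsection{Game Theory}
We use the random order description of the Shapley value \cite{shapley} and Owen's integral form \cite{owen}. The case $k=1$ of inequality (\ref{gen}) below follows at once from Myerson's balanced contributions identity \cite{myerson}, so our contribution there is the sharp factor for $k\ge2$. Our examples rely on the known fact that players who can replace one another receive small values. This appears in glove markets \cite{ss}, and the effect of duplicated features is discussed in \cite{kumar}. Other forms of manipulation of the Shapley value are studied in \cite{istrate,basteck}.

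\subsection{Secure Estimation and Coding}
Measuring sensor redundancy by a minimum distance, with the resulting limit of $D/2$ attacks, is standard in secure estimation \cite{ftd}. From coding theory we borrow Reed--Solomon codes, the Gilbert--Varshamov argument \cite{ms}, and Johnson's counting bound \cite{johnson}. Results that pass from distance or list size to performance under random errors or erasures appear in \cite{ru,psw}. Lemma~\ref{lem} is in the same spirit, but it treats adversarial errors followed by random erasures. We know of no earlier bounds on the number of attacks that the Shapley value tolerates in terms of redundancy.

\section{Analytical Results}
We begin with a formula for comparing $i\in H$ with $j\in A$. Collecting terms in (\ref{shap}) gives
\begin{equation}\label{diff}
\phi_i-\phi_j=\E\bigl[v(S\cup\{i\})-v(S\cup\{j\})\bigr],
\end{equation}
where a set $S\subseteq\cN\setminus\{i,j\}$ of size $s$ has probability
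\[
w_s+w_{s+1}=\frac{s!\,(N-2-s)!}{(N-1)!}.
\]
One way to generate $S$ is to put the other $N-2$ sensors and one marker in uniformly random order, and to take the sensors before the marker. Another is to draw $p$ uniformly from $[0,1]$ and include each sensor independently with probability $p$. We write
\[
b=|S\cap A|,\qquad g=|S\cap H|.
\]
By the first description, $|S|$ is uniform on $\{0,\ldots,N-2\}$ and $g$ is uniform on $\{0,\ldots,h-1\}$.

\subsection{Networks Without a Redundancy Guarantee}
The first theorem uses one assumption.
\begin{enumerate}
\item The score is finite and monotone: $v(S)\le v(S')$ for $S\subseteq S'$.
\end{enumerate}
This holds for every positive pmf. For Gaussian data, centered to have mean zero, it holds for $v(S)=\frac12y_S^{\top}\Sigma_S^{-1}y_S$. We use this form, which omits the normalizing constants and so changes each $\phi_i$ only by a known constant.

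Let $\phi_i^H$ be the Shapley value of $i$ in the network consisting of $H$ alone. The adversary has no influence on it. Put
\[
\Gamma=\frac{\binom Nk-1}{N-k}.
\]

\begin{theorem}\label{th:gen}
Under assumption 1, every honest sensor $i$ satisfies
\begin{equation}\label{gen}
\phi_i\le\phi_i^H+\Gamma\sum_{j\in A}\phi_j .
\end{equation}
The factor $\Gamma$ cannot be reduced. There are nonsingular Gaussian networks in which, when a constant $AM\to\infty$ is added to each reading in $A$, the ratios $\phi_i/\phi_j$ for all $i\in H$ and $j\in A$ converge to a common limit arbitrarily close to $k\Gamma$.
\end{theorem}

\begin{proof}
Let $\tilde v(S)=v(S)-v(S\cap H)\ge0$. By the random order description, the game $S\mapsto v(S\cap H)$ gives the value $\phi_i^H$ to $i$ and zero to each sensor in $A$. So $\tilde v$ gives $\phi_i-\phi_i^H$ to $i$ and $\phi_j$ to $j\in A$.

For $T\subseteq H$ with $t=|T|$, let $m_e(T)$ be the average of $\tilde v(T\cup B)$ over the sets $B\subseteq A$ of size $e$. Then $m_0(T)=0$, and $d_e(T)=m_{e+1}(T)-m_e(T)\ge0$ by monotonicity. From (\ref{shap}),
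\[
\sum_{j\in A}\phi_j=\sum_{T\subseteq H}\sum_{e=0}^{k-1}d_e(T)\binom ke(k-e)\,w_{t+e}.
\]
Dropping the subtracted terms $\tilde v(S)\ge0$ in the value of $i$ gives
\[
\phi_i-\phi_i^H\le\sum_{T\ni i}\sum_{e=0}^{k-1}d_e(T)\sum_{l=e+1}^{k}\binom kl w_{t+l-1}.
\]
It is therefore enough to show, for $1\le t\le h$, that
\[
\rho(t,e)=\sum_{l=e+1}^{k}\frac{\binom kl w_{t+l-1}}{\binom ke(k-e)\,w_{t+e}}\le\Gamma .
\]
The ratio $w_{s+1}/w_s=(s+1)/(N-1-s)$ increases with $s$. Hence $\rho(t,e)\le\rho(h,e)$. At $t=h$ we have
\begin{align*}
\binom kl w_{h+l-1}&=\frac{k!\,(h-1)!}{N!}\binom{h+l-1}{l},\\
\binom ke(k-e)\,w_{h+e}&=\frac{k!\,h!}{N!}\binom{h+e}{e}.
\end{align*}
Using $\sum_{l=0}^{e}\binom{h+l-1}{l}=\binom{h+e}{e}$, we obtain
\[
\rho(h,e)=\frac1h\left(\binom Nk\Big/\binom{h+e}{e}-1\right)\le\Gamma,
\]
which proves (\ref{gen}).

For sharpness, let $x_l$ ($l\in H$), $z_0$ and $z_j$ ($j\in A$) be independent standard Gaussian variables. For $\eta>0$ set
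\[
x_j=\sum_{l\in H}x_l+\eta z_0+\eta^2z_j,\qquad j\in A.
\]
Given $x_T$, the vector $x_B$ has covariance $\eta^4I+(\eta^2+h-t)\mathbf 1\mathbf 1^{\top}$. Thus, for every realization of $x$,
\[
\lim_{AM\to\infty}\frac{2\eta^2\,v(T\cup B)}{AM^2}
=\frac{\eta^2|B|}{\eta^4+|B|(\eta^2+h-t)}.
\]
This game is symmetric within $H$ and within $A$. As $\eta\to0$ it tends to the game that equals one if $T=H$ and $B\ne\emptyset$, and zero otherwise. In that game, $j\in A$ contributes exactly when its set of predecessors is $H$. Its value is therefore $w_h=1/(k\binom Nk)$. The values sum to one, so each honest sensor receives $(1-1/\binom Nk)/h$. The ratio is $k\Gamma$, while $\phi_i^H$ does not depend on $AM$.
\end{proof}

For $k=1$ we have $\Gamma=1$, so an honest sensor leads the attacked one by at most $\phi_i^H$. If the readings take $q$ values, Jensen's inequality gives $\E e^{\phi_i^H}\le q$, since $\E[1/f(x_i|x_S)]=q$ for each $S$. Hence
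\[
\Pr(\phi_i>\phi_j+\tau)\le qe^{-\tau}
\]
for every positive pmf and every attack on $j$ alone. For Gaussian data each increment in $\phi_i^H$ is half the square of a standard Gaussian variable, and the same argument gives the bound $\sqrt2e^{-\tau/2}$. For $k=2$, on the other hand, $k\Gamma=N+1$, and the attacked sensors can be ranked last.

\subsection{Networks With Redundancy}
In the example above, every honest sensor is needed to check the attacked ones. We now ask how much redundancy removes the problem. We use the following assumptions.
\begin{enumerate}\setcounter{enumi}{1}
\item The vector $c^*$ of correct readings is drawn from a positive pmf $\pi$ on a code $\mathcal C$ of length $N$ over an alphabet of size $q$. There are at least two codewords, and any two differ in at least $D\ge2$ positions.
\item Each sensor independently has a fault with probability $\epsilon\in(0,1/2]$. It then reports one of the $q-1$ wrong symbols uniformly at random. The result is $x$.
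\end{enumerate}
Put $\Lambda=(q-1)(1-\epsilon)/\epsilon\ge q-1$. With $d$ denoting Hamming distance,
\[
f_S(y_S)=(1-\epsilon)^{|S|}\sum_{c\in\mathcal C}\pi(c)\Lambda^{-d(y_S,c_S)}.
\]
Let $u(S)=\min_{c}d(y_S,c_S)$. Then
\[
0\le v(S)-u(S)\ln\Lambda\le\ln\bigl(2^N/\min_c\pi(c)\bigr).
\]
So as $\epsilon\to0$, the ratio $\phi_i/\ln\Lambda$ converges to the Shapley value $\Phi_i$ of the game $u$. This limit plays the role of a large attack magnitude. With probability tending to one there is no fault, so in this subsection we take $y$ to differ from $c^*$ exactly on $A$.

Define $\Delta(N,D,k)$ as the maximum of $\Phi_i-\Phi_j$ over all alphabets and codes allowed by assumption 2, all $c^*$, all attacks on $k$ sensors, and all $i\in H$, $j\in A$. If $\Delta<0$, the ranking is correct with probability tending to one in every such network. If $\Delta>0$, then for some network, state and attack it is wrong with probability tending to one. We set
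\[
K(N,D)=\min\{k\ge1:\Delta(N,D,k)\ge0\}.
\]

Two classical facts give a benchmark. First, suppose $2k<D$. Deleting one position leaves minimum distance at least $2k$, so $c^*$ remains a nearest codeword. Hence $u(\cN)-u(\cN\setminus\{l\})$ is one for $l\in A$ and zero for $l\in H$.

Second, take two codewords at distance $D$. The same $y$ can be produced from them by attacks on disjoint sets of sizes $\lceil D/2\rceil$ and $\lfloor D/2\rfloor$. No ranking is correct for both, so
\begin{equation}\label{half}
K(N,D)\le\lceil D/2\rceil .
\end{equation}

The next theorem determines $\Delta$ to within $2(k-1)/(N-k)$.

\begin{theorem}\label{th:gap}
Let $1\le k\le D/2$ and $\theta=\binom{D-1}{k}/\binom{N-1}{k}$. Then
\begin{align}
\Delta(N,D,k)&\le\frac{N-2D+3k-1}{N-k}-\frac{1-\theta}{k},\label{up}\\
\Delta(N,D,k)&\ge\frac{N-2D+k+1}{N-k}-\frac{1-\theta}{k}.\label{low}
\end{align}
\end{theorem}

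\begin{proof}
Put $r=N-D$, so that distinct codewords agree in at most $r$ positions. For $S\subseteq\cN\setminus\{i,j\}$, let $\mu$ be the largest number of positions of $S$ at which a codeword other than $c^*$ agrees with $y$. The codeword $c^*$ agrees with $y$ at $g$ positions of $S$ and at $i$, but not at $j$.

The best agreement on $S\cup\{j\}$ is thus at most $\max(g,\mu+1)$. The best agreement on $S\cup\{i\}$ is at least $\max(g+1,\mu)$. Subtracting gives
\begin{equation}\label{sign}
u(S\cup\{i\})-u(S\cup\{j\})\le\sgn(\mu-g).
\end{equation}
Equality holds if every codeword other than $c^*$ agrees with $y$ at $j$ and disagrees with it at $i$.

For integers $r\le t\le h-1$ define
\[
Z_t=\sgn(t-g)-\mathbf 1\{b=0,\ g<r\}.
\]
To find its mean, consider in the random order the $k$ items consisting of the marker and $A\setminus\{j\}$. The event $\{b=0,\ g<r\}$ says that the marker is the first of these items and that one of them lies in the first $r$ places. These two conditions are independent, with probabilities $1/k$ and $1-\theta$. Since $g$ is uniform,
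\begin{equation}\label{Z}
\E Z_t=\frac{2t+1-h}{h}-\frac{1-\theta}{k}.
\end{equation}

On $H$ we have $y=c^*$, so
\[
\mu\le b+\min(g,r)\le r+k-1.
\]
In particular $\mu\le g$ when $b=0$. It follows that $\sgn(\mu-g)\le Z_{r+k-1}$. Also $r+k-1\le h-1$, because $2k\le D$. Now (\ref{diff}), (\ref{sign}) and (\ref{Z}) give (\ref{up}).

For (\ref{low}), let $c^*$ be the zero word and let $y$ be the indicator of $A$. For each set $U\subseteq\cN\setminus\{i,j\}$ of size $r$, introduce a new symbol $\star_U$. Add a codeword that equals $y$ on $U\cup\{j\}$ and equals $\star_U$ elsewhere. It agrees with $c^*$ only on $U\cap H$. The codewords for $U\ne U'$ agree only on $(U\cap U')\cup\{j\}$. Both sets have size at most $r$, so assumption 2 holds.

For this code (\ref{sign}) is an equality and $\mu=\min(r,g+b)$. Therefore $\sgn(\mu-g)=Z_r$, and (\ref{Z}) gives (\ref{low}).
\end{proof}

When $k$ is proportional to $N$, the bound (\ref{up}) loses too much, because it ignores the distances between the wrong codewords. There may be exponentially many of these, which rules out a direct union bound. We instead thin the set of sensors in several steps, so that only boundedly many codewords matter at each step.

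We use Hoeffding's inequality \cite{hoeffding} in the following form. The mean of $s$ draws without replacement from a population of zeros and ones exceeds the population mean by more than $\zeta>0$ with probability at most $e^{-2\zeta^2s}$. The same bound holds for the lower tail.

\begin{lemma}\label{lem}
Fix $p_0,\beta,\gamma,\lambda\in(0,1)$ with $\beta<\gamma$ and $\lambda<p_0\gamma^2$. Let $(U_c)$ be a finite family of subsets of an $n$-element set, with $|U_c|\le\beta n$ and $|U_c\cap U_{c'}|\le\lambda n$ for $c\ne c'$. Let $S$ be a uniformly random subset of size $s\ge p_0n$. Then
\[
\Pr\bigl(\max_c|U_c\cap S|>\gamma s\bigr)\to0
\]
as $n\to\infty$, uniformly in $s$ and in the family.
\end{lemma}

\begin{proof}
Choose $\beta<\gamma_1<\gamma_2<\gamma$ with $\lambda<p_0\gamma_1^2$. Call $|U_c\cap T|/|T|$ the density of $U_c$ in $T$.

We first apply Johnson's argument. Suppose $|T|\ge p_0n$ and $J$ members of the family have density at least $\gamma_1$ in $T$. Let $n_l$ count those among them that contain $l\in T$. By the Cauchy--Schwarz inequality,
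\[
J^2\gamma_1^2|T|\le\sum_{l\in T}n_l^2\le J|T|+J^2\lambda n.
\]
Hence $J\le J_0=1/(\gamma_1^2-\lambda/p_0)$.

Fix an integer $R\ge1$ with $p_0^{-1/R}<\gamma_2/\gamma_1$. Put $s_t=\lceil n(s/n)^{t/R}\rceil$ for $0\le t\le R$. For large $n$ we have $s_t/s_{t+1}\le\gamma_2/\gamma_1$. Let $S_0$ be the whole set, and let $S_{t+1}$ be a uniformly random subset of $S_t$ of size $s_{t+1}$. Then $S_R$ has the law of $S$.

Put $\zeta=(\gamma-\gamma_2)/R$. Let $E_t$ be the event that all densities in $S_t$ are at most $\gamma_2+t\zeta$. The event $E_0$ is certain. Condition on an $S_t$ for which $E_t$ holds. A member with density below $\gamma_1$ in $S_t$ necessarily has density at most $\gamma_2$ in $S_{t+1}$. There are at most $J_0$ other members, and the density of each rises by more than $\zeta$ with probability at most $e^{-2\zeta^2p_0n}$. Thus $E_R$ fails with probability at most $RJ_0e^{-2\zeta^2p_0n}$.
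\end{proof}

The function in (\ref{psi}) can be written as $\psi_k(\delta)=1-2\delta-\int_\delta^1t^{k-1}dt$. On $[0,1)$ it is strictly decreasing in $\delta$ and strictly increasing in $k$, with limit $1-2\delta$. Also $\psi_k(0)\ge0>\psi_k(1/2)$. So the roots $\delta_k$ are well defined and increase to $1/2$.

\begin{theorem}\label{th:K}
Let $N\to\infty$ with $D/N\to\delta$, and write $K=K(N,D)$.
\begin{enumerate}
\item[(a)] If $k\ge2$ and $\delta_{k-1}<\delta<\delta_k$, then $K=k$ for all large $N$.
\item[(b)] If $D=N/2$, then for large $N$
\[
(1-o(1))\sqrt{N/3}\le K\le\lceil\sqrt N\rceil .
\]
\item[(c)] If $1/2<\delta\le1$, then
\begin{align*}
\liminf K/N&\ge\min\bigl\{\delta/2,\ 1-\sqrt{2(1-\delta)}\bigr\},\\
\limsup K/N&\le\min\{\delta/2,\ 2\delta-1\}.
\end{align*}
In particular, $K/N\to\delta/2$ if $\delta\ge2\sqrt2-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For each fixed $l$, Theorem~\ref{th:gap} gives $\Delta(N,D,l)\to\psi_l(\delta)$. This limit is negative for $l<k$ and positive for $l=k$.

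(b) For $k=\lceil\sqrt N\rceil$, (\ref{low}) gives $\Delta\ge(k+1)/N-1/k>0$. In the other direction, $\theta\le(D/N)^k=2^{-k}$. So (\ref{up}) is negative whenever
\[
3k^2/(N-k)<1-2^{-k}.
\]
Fix $\eta\in(0,1)$. For $k\le N^{1/4}$ the left side tends to zero and the right side is at least $1/2$. For $N^{1/4}<k\le(1-\eta)\sqrt{N/3}$ the left side is at most $(1-\eta)^2+o(1)$ and the right side tends to one.

(c) Take $k=2D-N+\lceil\sqrt N\rceil$. If $k\le D/2$, then (\ref{low}) gives $\Delta\ge(\sqrt N+1)/N-1/k>0$, so $K\le k$. Otherwise $K\le k$ by (\ref{half}). Together with (\ref{half}), this proves the upper bound.

For the lower bound, fix $\alpha>0$ with $\alpha<\delta/2$ and $\alpha<1-\sqrt{2(1-\delta)}$. Taking $\gamma$ close to $1-\alpha$ and $p_0$ close to $1/2$, we can choose constants with $p_0<1/2$ and
\[
1-\delta+\alpha<\beta<\gamma<1-\alpha,\qquad 1-\delta<\lambda<p_0\gamma^2.
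\]
Consider any code and any attack with $k\le\alpha N$. For $c\ne c^*$, let $U_c$ be the set of positions in $\cN\setminus\{i,j\}$ at which $c$ agrees with $y$. Then $|U_c|\le N-D+k$ and $|U_c\cap U_{c'}|\le N-D$. So Lemma~\ref{lem} applies with $n=N-2$ for large $N$.

Condition on $|S|=s\ge p_0n$. With probability $1-o(1)$ we have $\mu\le\gamma s$ by the lemma and $g>\gamma s$ by Hoeffding's inequality. The right side of (\ref{sign}) is then $-1$, and it never exceeds $1$. Since $|S|$ is uniform, (\ref{diff}) gives
\[
\Phi_i-\Phi_j\le p_0-(1-p_0)+o(1)<0,
\]
uniformly over codes and attacks. Thus $K>\alpha N$ for large $N$. Finally, $\delta/2\le1-\sqrt{2(1-\delta)}$ is equivalent to $\delta\ge2\sqrt2-2$.
\end{proof}

Since $1-\sqrt{2(1-\delta)}\ge\delta-1/2$, the bounds in (c) differ by a factor of at most two. For every $\delta\in(0,2/3)$, the Shapley value tolerates asymptotically fewer attacks than its own last term.

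\subsection{Linear Networks With a Fixed Fault Probability}
The code used for (\ref{low}) has a very large alphabet, and we let $\epsilon\to0$. Neither is needed for a fixed number of attacks. The next theorem reaches the same thresholds $\delta_k$ with linear sensors and an adversary who knows nothing about the state. The honest sensor now outranks all the attacked ones. We write $\Ent$ for the binary entropy function in bits.

\begin{theorem}\label{th:lin}
Fix $k\ge2$ and $0<\delta<\delta_k$. For all large $N$ there are a linear code over a prime field of size $q\le2N$ with minimum distance at least $\delta N$, a set $A$ of $k$ sensors, and a sensor $i\notin A$ with the following property. If $\pi$ is uniform, $0<\epsilon\le1/2$, and $1$ is added to each reading in $A$, then
\begin{equation}\label{lin}
\Pr\bigl(\phi_i>\max_{j\in A}\phi_j\bigr)\ge(1-\epsilon)^{k+1}.
\end{equation}
If $\Ent(\delta)<\delta_k$, the same holds with $q=2$ for all $\epsilon$ below a positive constant depending only on $k$ and $\delta$.
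\end{theorem}

\begin{proof}
Let the state $\xi$ be uniform on $\mathbb F_q^m$, and let the correct readings be $c_l=\langle a_l,\xi\rangle$. We take $a_j=a_i\ne0$ for all $j\in A$, so that $k+1$ sensors measure the same quantity. With probability $(1-\epsilon)^{k+1}$ none of them has a fault. Then $y_j=y_i+1$ for all $j\in A$. We show that this implies $\phi_i>\phi_j$, whatever the other readings are.

Fix $j\in A$. Call $S\subseteq\cN\setminus\{i,j\}$ \emph{blind} if $a_i$ is not in the span of $\{a_l:l\in S\cap H\}$. For a blind set, $c_i$ is uniform and independent of $x_{S\cap H}$. In the unattacked model, the posterior pmf of $c_i$ given $y_S$ is then proportional to $\Lambda^b$ at $y_i+1$ and to $1$ elsewhere. Hence
\begin{align*}
v(S\cup\{i\})-v(S\cup\{j\})&=\ln\frac{f(y_j|y_S)}{f(y_i|y_S)}\\
&=\ln\frac{\Lambda^{b+1}+q-1}{\Lambda^b+\Lambda+q-2}.
\end{align*}
This is zero for $b=0$. For $b\ge1$ it is at least $\ln(\Lambda/3)$, because $\Lambda\ge q-1$.

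For any other $S$, both conditional probabilities lie in $[\epsilon/(q-1),1-\epsilon]$, so the difference is at least $-\ln\Lambda$. By (\ref{diff}),
\begin{equation}\label{Q}
\phi_i-\phi_j\ge Q\ln\Lambda-\ln3,
\end{equation}
where $Q=\Pr(S\text{ blind},\,b\ge1)-\Pr(S\text{ not blind})$ does not depend on $j$.

For the first claim, take a prime $q\in[N,2N]$ and $m=h-\lceil\delta N\rceil+1$. For $l\in H$ let $a_l=(1,z_l,\ldots,z_l^{m-1})$, with distinct $z_l\in\mathbb F_q$. A nonzero polynomial of degree below $m$ has at most $m-1$ roots, so the minimum distance is at least $\lceil\delta N\rceil$. Any $m$ of these vectors form a basis, so $S$ is blind exactly when $g<m$. In the second description of $S$ we have $g/N\to p$ in probability. Therefore
\begin{equation}\label{Qlim}
Q\to\int_0^{1-\delta}\bigl(1-(1-p)^{k-1}\bigr)dp-\delta=\psi_k(\delta)>0.
\end{equation}
Since $\Lambda\ge N-1$, the right side of (\ref{Q}) is positive for large $N$.

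For $q=2$, choose $\delta'\in(\Ent(\delta),\delta_k)$ and $m=\lfloor(1-\delta')N\rfloor$. Fix $a_i\ne0$ and draw the other honest vectors independently and uniformly. A given $\xi\ne0$ produces fewer than $\delta N$ nonzero readings with probability at most $2^{-(1-\Ent(\delta)-o(1))N}$. By a union bound, the minimum distance is at least $\delta N$ with probability tending to one.

A given $S$ fails to be blind with probability at most $2^{g-m}$. By Markov's inequality, we can choose vectors with the required distance such that the sets with $g\le m-\sqrt N$ that are not blind have total probability $o(1)$. As in (\ref{Qlim}), $Q\ge\psi_k(\delta')-o(1)$. So the right side of (\ref{Q}) is positive for large $N$ whenever $\psi_k(\delta')\ln\Lambda>2\ln3$.
\end{proof}

Theorem~\ref{th:lin} also bounds the probability of error $P_e$ used in \cite{bff}, where each sensor may have its own threshold $\tau$. Fix $j\in A$, and let the attacked set be $A$ or $(A\setminus\{j\})\cup\{i\}$ with equal probability. Sensors $i$ and $j$ are interchangeable. Hence $\phi_i$ under the second attack has the law of $\phi_j$ under the first. With probabilities taken under the first attack, the test $\phi_i>\tau$ has
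\begin{align*}
P_e&=\tfrac12\Pr(\phi_i>\tau)+\tfrac12\Pr(\phi_j\le\tau)\\
&\ge\tfrac12\Pr(\phi_i>\phi_j)\ge\tfrac12(1-\epsilon)^{k+1}
\end{align*}
for every $\tau$. In contrast, for fixed $\epsilon<\delta/2$ the nearest codeword is $c^*$ with probability tending to one. Comparing it with $y$ at position $i$ gives $P_e\le\epsilon+o(1)$.

\section{Numerical Results}
The numbers in this section are evaluations of the formulas above and involve no simulation. Solving (\ref{psi}) gives $\delta_2\approx0.268$, $\delta_3\approx0.340$, $\delta_4\approx0.378$, $\delta_5\approx0.401$ and $\delta_{10}\approx0.450$. For binary sensors and $k=2$, Theorem~\ref{th:lin} applies to every $\delta\le0.045$.

Table~\ref{tab} shows what Theorem~\ref{th:gap} yields for $N=1000$. The lower end of each entry is the first $k$ for which the right side of (\ref{up}) is nonnegative, and the upper end is the first such $k$ for (\ref{low}). The two coincide in the first five rows. With $D=250$, the last term of (\ref{shap}) locates every attack on up to $124$ sensors, while the Shapley value can be defeated by two.

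\begin{table}[t]
\centering
\caption{Least number of attacked sensors that defeats each score in the worst network, for $N=1000$ and $\epsilon\to0$}
\label{tab}
\begin{tabular}{c c c}
\hline
$D$ & Shapley value, $K(N,D)$ & Last term, $\lceil D/2\rceil$\\
\hline
100 & 2 & 50\\
250 & 2 & 125\\
300 & 3 & 150\\
350 & 4 & 175\\
400 & 5 & 200\\
450 & 9 to 10 & 225\\
500 & 19 to 31 & 250\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We studied how many attacked sensors are needed to make the Shapley value accuse an honest one. One sensor cannot shift more blame than it receives, while two can reverse the ranking. Redundancy helps slowly, because half of the Shapley weight lies on sets containing at most half of the sensors, and such sets may be unable to expose the attack. With rare faults, guaranteed protection against $k$ attacks begins at the relative distance $\delta_k$, and protection against a growing number begins at $1/2$.

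Several questions remain. We have not found the constant multiplying $\sqrt N$ at $D=N/2$. The relative distance beyond which the Shapley value is asymptotically optimal lies between $2/3$ and $2\sqrt2-2$, and its exact value is open. Our thresholds are worst cases over all alphabets, so those for a fixed alphabet may be smaller. Finally, the guarantees of Theorem~\ref{th:K} concern rare faults, and a counterpart for Gaussian noise would be useful.

\begin{thebibliography}{99}
\bibitem{esfd} C. Hwang and T. Lee, ``E-SFD: Explainable sensor fault detection in the ICS anomaly detection system,'' \emph{IEEE Access}, vol. 9, 2021.
\bibitem{ameli} M. Ameli \emph{et al.}, ``Unsupervised multi-sensor anomaly localization with explainable AI,'' in \emph{Artificial Intelligence Applications and Innovations}, 2022.
\bibitem{bff} R. S. Blum, X. Fang, and F. Freytag, ``On using the Shapley value for anomaly localization: A statistical investigation,'' arXiv:2507.21023, 2025.
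\bibitem{fb} X. Fang and R. S. Blum, ``Statistical analysis of using the Shapley value for sensor anomaly localization with accurate classifiers,'' arXiv:2606.00867, 2026.
\bibitem{mf} M. Mayrhofer and P. Filzmoser, ``Multivariate outlier explanations using Shapley values and Mahalanobis distances,'' arXiv:2210.10063, 2022.
\bibitem{shapley} L. S. Shapley, ``A value for $n$-person games,'' in \emph{Contributions to the Theory of Games II}. Princeton Univ. Press, 1953.
\bibitem{owen} G. Owen, ``Multilinear extensions of games,'' \emph{Management Science}, vol. 18, 1972.
\bibitem{myerson} R. B. Myerson, ``Conference structures and fair allocation rules,'' \emph{Int. J. Game Theory}, vol. 9, 1980.
\bibitem{ss} L. S. Shapley and M. Shubik, ``Pure competition, coalitional power, and fair division,'' \emph{Int. Economic Review}, vol. 10, 1969.
\bibitem{kumar} I. E. Kumar, S. Venkatasubramanian, C. Scheidegger, and S. Friedler, ``Problems with Shapley-value-based explanations as feature importance measures,'' in \emph{Proc. ICML}, 2020.
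\bibitem{istrate} G. Istrate, C. Bonchi\c{s}, and A. Br\^indu\c{s}escu, ``Attacking power indices by manipulating player reliability,'' arXiv:1903.01165, 2019.
\bibitem{basteck} C. Basteck and F. Huettner, ``Coalitional manipulations and immunity of the Shapley value,'' arXiv:2310.20415, 2023.
\bibitem{ftd} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Automatic Control}, vol. 59, 2014.
\bibitem{ms} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{johnson} S. M. Johnson, ``A new upper bound for error-correcting codes,'' \emph{IRE Trans. Information Theory}, vol. 8, 1962.
\bibitem{ru} A. Rudra and S. Uurtamo, ``Two theorems in list decoding,'' arXiv:1001.1781, 2010.
\bibitem{psw} F. Pernice, O. Sprumont, and M. Wootters, ``List-decoding capacity implies capacity on the $q$-ary symmetric channel,'' arXiv:2410.20020, 2024.
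\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\end{thebibliography}
\end{document}
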